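\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{D_{KL}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Tight overparameterization bounds for entropy-regularized neural natural actor-critic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

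\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for natural actor-critic (NAC) with a ReLU actor call for very wide networks, and it has been unclear whether the algorithm needs this width or only its analysis does. We answer this question for the entropy-regularized neural NAC of \c{C}ayc{\i}, He and Srikant. Under bounded distribution mismatch, the actor width for accuracy $\epsilon$ is $\Theta(\epsilon^{-4})$ for the unregularized objective and $\Theta(\lambda^{-3}\epsilon^{-1})$ for the objective with temperature $\lambda$. The previous bounds were $\tilde O(\epsilon^{-8})$ and $\tilde O(\lambda^{-4}\epsilon^{-4})$. The lower bounds hold on a six-armed bandit, with an exact critic and unlimited samples, for every iterate and every step-size schedule. They come from neurons that oscillate across a ReLU kink, and they apply even though the compatible function approximation error is zero. For the same reason, exact unregularized natural policy gradient can abandon the optimal arms at every finite width, however small its steps are. The matching upper bounds do not depend on the input dimension and need no structure shared among the Q-functions.
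\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) methods improve a policy by fitting its advantage function with the score features and then moving the parameters along the fitted direction \cite{kakade}. Their theory rests on a simple principle: if the fit is good and the step is small, the logits move as they would in a table, whatever the parameterization. For policies with smooth log-likelihoods, this is made precise by the regret lemma of \cite{agarwal}.

ReLU networks are not smooth, and existing analyses replace smoothness by width. \c{C}ayc{\i}, He and Srikant \cite{chs} analyzed a natural actor-critic method, Neural NAC, that combines a two-layer ReLU actor with entropy regularization, clipping and averaging. Their bounds on the actor width are $\tilde O(\epsilon^{-4})$ for the regularized problem and $\tilde O(\epsilon^{-8})$ for the unregularized one. They attribute the large width of the actor to the need to approximate all Q-functions along the trajectory with one random initialization. To obtain such an approximation, they assume that these Q-functions are combinations of $K$ fixed functions.

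In this paper, we determine how far these width bounds can be improved. Uniform approximation turns out to cost very little. The width is needed because the principle above is false for ReLU networks, even in the limit of vanishing step-sizes.

\subsection{Main Contributions}

\begin{itemize}
\item \textit{Failure of exact NPG at every width:} We construct a six-armed bandit on which the regression is solved with zero error at every iteration. Without regularization, the probability of the optimal arms nevertheless tends to zero. This holds for all step-sizes with divergent sum, outside a set of initializations whose probability is exponentially small in the width (Theorem~\ref{thm:fail}).

\item \textit{Lower bounds on the width:} At width $m$, no choice of temperature, step-sizes or number of iterations guarantees an unregularized error below $c\,m^{-1/4}$. For the regularized objective, with the decreasing step-size of \cite{chs} and clipping radius $R$, the worst-case error is at least of order
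\[
\min\Big\{\frac{R^4}{\lambda^3 m},\ \frac{R^2}{\lambda\sqrt m},\ R\Big\}
\]
(Theorem~\ref{thm:lower}).

\item \textit{Matching dimension-free upper bounds:} The same rates are attained in general Markov decision processes (MDPs) with bounded mismatch (Theorem~\ref{thm:upper}). The bounds involve neither $K$ nor the input dimension, and the Q-functions may depend arbitrarily on the initialization.
\end{itemize}

\subsection{Related Work}

\textit{Neural actor-critic methods:} Global guarantees for wide ReLU actors begin with \cite{wang,liu}. The closest work is \cite{chs}, whose algorithm and Lyapunov function we use; we follow the numbering of its June 2022 version. Later work improves the sample complexity with neural critics \cite{gaur,ganesh}, but treats the actor as an abstract smooth class. We know of no earlier lower bound on the actor width of Neural NAC.

\textit{Negative results in policy optimization:} Softmax policy gradient can take exponential time \cite{li}, and stochastic on-policy NPG can commit to a wrong action \cite{mei}. The recent paper \cite{explore} gives examples in which NPG is trapped, and repairs them by drawing the regression actions from an exploratory policy. Our example involves no sampling noise, and exploratory sampling leaves its iterates unchanged.

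\textit{Neural network analysis:} The range of validity of lazy training is studied in \cite{chizat,boix} for gradient flow on smooth models. Natural gradient descent converges for wide ReLU networks in supervised learning \cite{zhang}, where the residual corrects earlier errors. Trajectories that slide along a discontinuity are classical \cite{filippov}. They do not prevent the subgradient method from reaching stationary points \cite{davis}, although variable-metric methods can fail on nonsmooth functions \cite{asl}. Orthogonal inputs were used to make ReLU dynamics tractable in \cite{boursier}.

\textit{Tools for the upper bound:} We combine the dual description of approximation error \cite{bach,clw} with the change-of-measure argument of adaptive data analysis \cite{russo}. That regularization makes the value gap quadratic in the estimation error is known in other settings \cite{tiapkin,zhao}.

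\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=z_+=\max\{z,0\}$. For $u\in\bR^{m\times d}$ with rows $u_i$, $\|u\|_2$ is the Frobenius norm and $\|u\|_\star=\sqrt m\max_i\|u_i\|_2$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\cH$ is the Shannon entropy. The letters $c,C$ denote positive absolute constants, which we do not optimize.

\section{Background and Problem Setting}

\subsection{Markov Decision Processes}
Consider a discounted MDP $(\cS,\cA,P,r,\gamma)$ with initial distribution $\mu$, bounded nonnegative rewards and $2\le|\cA|<\infty$. The pairs $x=(s,a)$ form a Borel subset of the unit ball of $\bR^d$. For $\lambda\ge0$, define
\[
V_\lambda^\pi(s)=\bE\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)+\lambda\cH(\pi(\cdot|s_k))\big)\Big|s_0=s\Big],\qquad
Q_\lambda^\pi(s,a)=r(s,a)+\gamma\,\bE_{s'\sim P(\cdot|s,a)}V_\lambda^\pi(s').
\]
The soft advantage is $\Xi_\lambda^\pi(s,a)=Q_\lambda^\pi(s,a)-\sum_{a'}\pi(a'|s)Q_\lambda^\pi(s,a')$, and $d_\mu^\pi$ is the discounted state visitation distribution. We measure accuracy by
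\[
\Gap_\lambda(\pi)=(1-\gamma)\Big(\max_{\pi'}V_\lambda^{\pi'}(\mu)-V_\lambda^\pi(\mu)\Big).
\]
Thus $\Gap_0$ is the unregularized error, and $|\Gap_\lambda-\Gap_0|\le\lambda\log|\cA|$. Let $\pi^*$ be optimal for $V_\lambda$, and let $d^*=d_\mu^{\pi^*}$. The performance difference lemma \cite[Lemma 4]{chs} can be written as
\begin{equation}\label{eq:pdl}
\Gap_\lambda(\pi)=\bE_{s\sim d^*}\big[\langle\pi^*-\pi,Q_\lambda^\pi\rangle+\lambda\cH(\pi^*)-\lambda\cH(\pi)\big],
\end{equation}
where inner products and entropies are taken over the actions at $s$.

\subsection{The Function Class}
As in \cite{chs}, $\cF_R$ consists of the functions
\[
x\mapsto\bE_{w\sim\mathcal N(0,I_d)}\big[\langle v(w),x\rangle\one\{\langle w,x\rangle>0\}\big]
\]
whose transportation map $v:\bR^d\to\bR^d$ satisfies $\sup_w\|v(w)\|_2\le R$.

\section{Natural Actor-Critic with Neural Network Approximation}

\subsection{Actor Network}
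Let $m=2n\ge4$. The actor and its policy are
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,\sigma(\langle\theta_i,x\rangle),\qquad \pi_\theta(a|s)\propto e^{f_\theta(s,a)},
\]
and $\nabla_{\theta_i}f_\theta(x)=m^{-1/2}c_i\,x\,\one\{\langle\theta_i,x\rangle>0\}$. The initialization is symmetric. For $i\in[n]$, draw independent uniform signs $c_i$ and vectors $w_i\sim\mathcal N(0,I_d)$, and put $c_{n+i}=-c_i$ and $w_{n+i}=w_i$. Then set $\theta_i(0)=w_i$ for $i\in[m]$. We write $f_t$ and $\pi_t$ for the network and policy at $\theta(t)$, so that $f_0=0$.

\subsection{Policy Update}
At iteration $t$, the algorithm approximately minimizes
\[
L_t(u)=\bE_{(s,a)\sim\nu_t}\big[(\nabla^\top\log\pi_t(a|s)\,u-\Xi_\lambda^{\pi_t}(s,a))^2\big],\qquad
\nu_t=d_\mu^{\pi_t}\otimes\Big((1-\iota)\pi_t+\frac{\iota}{|\cA|}\Big),
\]
over $\|u\|_\star\le R$. With the result $u_t$, it sets
\begin{equation}\label{eq:update}
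\theta(t+1)=\theta(t)+\eta_t\big(u_t-\lambda(\theta(t)-\theta(0))\big).
\end{equation}
The algorithm of \cite{chs} has $\iota=0$. We allow any $\iota\in[0,1/2]$, in order to separate the effect of width from that of exploration. The step-sizes form any deterministic sequence with $\eta_t>0$ and $\lambda\eta_t\le1$. Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
\theta(t)-\theta(0)=\sum_{k<t}\omega_{k,t}u_k,\qquad
\omega_{k,t}=\eta_k\prod_{k<l<t}(1-\lambda\eta_l)\ge0,\qquad
\tau_t:=\sum_{k<t}\omega_{k,t}.
\end{equation}
Since $\tau_{t+1}=\tau_t+\eta_t(1-\lambda\tau_t)$, the effective time $\tau_t$ is nondecreasing and $\lambda\tau_t\le1$.

We call the algorithm \emph{exact} if $u_t$ is the minimizer with the least Frobenius norm. When the constraint is inactive, this is the usual direction given by the pseudo-inverse of the Fisher matrix. In \cite{chs}, $u_t$ is the average of $N$ steps of projected stochastic gradient descent (SGD), started from zero with step-size $\alpha_A\propto N^{-1/2}$. Lemma~\ref{lem:sgd} shows that, on our example, the exact algorithm is its limit as $N\to\infty$.

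\section{Main Results: Overparameterization Bounds for Neural NAC}

\subsection{A Six-Armed Bandit}
Let $\varrho>0$ and $\Delta\in(0,1/4]$. The MDP $M(\varrho,\Delta)$ has an arbitrary discount factor, the single state $s=0$, and the actions $\cA=\{\pm e_1,\pm e_2,\pm e_3\}\subset\bR^3$. We identify $(s,a)$ with $a$. The reward is
\[
r(a)=\varrho\,(2+h(a)),\qquad h(a)=(1+\Delta)(|a_1|-|a_3|)+a_2.
\]
The arms $\pm e_1$ are optimal, and $e_2$ is worse by $\varrho\Delta$. Let $E$ be the event that, for every arm $a$, at least $n/4$ indices $i\in[n]$ have $\langle w_i,a\rangle>0$.

\begin{proposition}[Properties of the instance]\label{prop:easy}
Let $R\ge50\varrho$.
\begin{enumerate}
\item[(1)] $\bP(E)\ge\max\{1/8,\ 1-6e^{-m/16}\}$.
\item[(2)] Every $Q_\lambda^\pi$ equals $\varrho h\in\cF_R$ plus a constant. The actor realizability and weak mismatch conditions \cite[Assumptions 3 and 4]{chs} hold with $K=2$, $\bar\nu=C(\varrho+\lambda)/(1-\gamma)$ and $C_\infty=1$.
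\item[(3)] On $E$, for $\lambda>0$, we have $\pi^*=\pi_\theta$ for some $\theta$ with $\|\theta-\theta(0)\|_\star\le R/\lambda$.
\end{enumerate}
\end{proposition}

Hence an actor of constant width already represents the regularized optimal policy exactly.

\subsection{Failure of Exact NPG at Every Width}

\begin{theorem}[Loss of the optimal arms]\label{thm:fail}
Run the exact algorithm on $M(\varrho,1/20)$ with $\lambda=0$, $R\ge50\varrho$, any width, and any step-sizes with $\sum_t\eta_t=\infty$. Almost surely on $E$, we have $L_t(u_t)=0$ for all $t$, and yet
\[
\pi_t(e_1)+\pi_t(-e_1)\to0,\qquad \liminf_{t\to\infty}\Gap_0(\pi_t)\ge\varrho/20.
\]
\end{theorem}

\begin{remark}[Where the progress is lost]
To raise the logits of $e_1$ and $-e_1$, the update pushes $|\theta_{i1}|$ up when $c_i=1$ and down when $c_i=-1$. A neuron of the second kind eventually reaches the kink $\theta_{i1}=0$ and oscillates across it. Its gradient keeps the same magnitude, so the regression goes on assigning it a share of the increase, which it can no longer deliver. Smaller steps do not reduce this share. The reward is linear along $e_2$, and no such loss persists there, so $e_2$ overtakes the optimal arms. A wide network first comes close to the optimal value (Remark~\ref{rem:lazy}). Thus NPG with a ReLU actor is not an ascent method, even for vanishing step-sizes.
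\end{remark}

\subsection{Lower Bounds on the Width}
Early stopping or regularization can halt this process, but neither removes the error.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the exact algorithm with $R\ge50\varrho$.
\begin{enumerate}
\item[(1)] Let $\Delta\le1/48$ and $m\le(48\Delta^2)^{-2}$. On $M(\varrho,\Delta)$, for every $\lambda\ge0$ and all step-sizes,
\[
\inf_{t\ge0}\bE\,\Gap_0(\pi_t)\ge c\,\varrho\Delta.
\]
In particular, $\Delta=m^{-1/4}/48$ gives an error of order $\varrho\,m^{-1/4}$.
\item[(2)] Let $0<\lambda\le\varrho/4$. On $M(\varrho,\lambda/\varrho)$, for every $m$ and all step-sizes,
\[
\inf_{t\ge0}\bE\,\Gap_\lambda(\pi_t)\ge c\min\Big\{\frac{\varrho^4}{\lambda^3m},\ \lambda\Big\}.
\]
\item[(3)] Let $0<\lambda\le\varrho/4$. For every $m$ there is a $\Delta$ such that on $M(\varrho,\Delta)$, for all step-sizes with $\eta_0=1/\lambda$,
\[
\inf_{t\ge0}\bE\,\Gap_\lambda(\pi_t)\ge c\min\Big\{\frac{\varrho^4}{\lambda^3m},\ \frac{\varrho^2}{\lambda\sqrt m},\ \varrho\Big\}.
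\]
\end{enumerate}
All three bounds remain true when the gap is multiplied by $\one_E$.
\end{theorem}

Part (3) includes the step-size $\eta_t=1/(\lambda(t+1))$ of \cite{chs}.

\subsection{Matching Upper Bounds}
We return to general MDPs, with $\lambda>0$.

\begin{assumption}[Realizability]\label{as:real}
Almost surely, for every $t$ there is a function $B_t$ of the state such that $Q_\lambda^{\pi_t}-B_t\in\cF_R$.
\end{assumption}

\begin{assumption}[Accuracy of the inner loop]\label{as:inner}
For every $t$, $\|u_t\|_\star\le R$ and
$\bE L_t(u_t)\le4\,\bE\min_{\|u\|_\star\le R}L_t(u)+\varepsilon^2$.
\end{assumption}

Assumption~\ref{as:real} is weaker than \cite[Assumption 3]{chs}. Assumption~\ref{as:inner} holds with $\varepsilon=0$ for the exact algorithm. For SGD it is derived in \cite[Section 5.4]{chs}, with $\varepsilon^2$ of the order of $N^{-1/2}$ plus the mean-squared error of the critic.

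For $p\in\{2,\infty\}$ and a constant $\Gamma_p$, let $A_p$ be the event that, for all $t<T$, the density of $d^*\otimes\pi^*$ with respect to $\nu_t$ has $L^p(\nu_t)$ norm at most $\Gamma_p$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions~\ref{as:real} and~\ref{as:inner}, let
\[
\mathcal E^2=\frac{R^4}{\lambda^2m}+\frac{R^2\log|\cA|}{(1-\gamma)m}+\varepsilon^2,\qquad
\delta_T=\frac{\log|\cA|}{\eta_0T}+\frac{2R^2}{T}\sum_{t<T}\eta_t.
\]
\begin{enumerate}
\item[(1)] If $\eta_{t+1}^{-1}-\eta_t^{-1}\le\lambda$ for all $t$, then
$\displaystyle\frac1T\sum_{t<T}\bE[\Gap_\lambda(\pi_t)\one_{A_2}]\le\delta_T+C\,\Gamma_2\,\mathcal E$.
\item[(2)] If $\eta_{t+1}^{-1}-\eta_t^{-1}\le\lambda/2$ for all $t$, then
$\displaystyle\frac1T\sum_{t<T}\bE[\Gap_\lambda(\pi_t)\one_{A_\infty}]\le\delta_T+C\,\Gamma_\infty\,\mathcal E^2/\lambda$.
\end{enumerate}
\end{theorem}

Constant step-sizes satisfy both conditions. So does $\eta_t=2/(\lambda(t+2))$, for which $\delta_T=O(\log T/T)$. The step-size $1/(\lambda(t+1))$ satisfies the first.

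\begin{corollary}[Actor width]\label{cor:width}
Fix $\gamma$ and $R$, and let $\lambda^2\log|\cA|\le(1-\gamma)R^2$. Take $\eta_t=2/(\lambda(t+2))$, with $T$ large and $\varepsilon$ small. Accuracy $\epsilon$, in the averaged sense of Theorem~\ref{thm:upper}, is reached
\begin{itemize}
\item for $\Gap_\lambda$ with $m=O\big(\Gamma_\infty R^4/(\lambda^3\epsilon)\big)$,
\item for $\Gap_0$ with $\lambda=\epsilon/(2\log|\cA|)$ and $m=O\big(\Gamma_2^2R^4\log^2|\cA|/\epsilon^4\big)$.
\end{itemize}
Conversely, the exact algorithm needs $m\ge cR^4/(\lambda^3\epsilon)$ when $\lambda\le cR$ and $\epsilon\le c\lambda$, and $m\ge cR^4/\epsilon^4$ when $\epsilon\le cR$, respectively. This is so already for $|\cA|=6$, and for $\Gamma_2=\Gamma_\infty=12$ if $\iota=1/2$.
\end{corollary}

The corollary follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $\varrho=R/50$.

\begin{remark}[Distribution mismatch]\label{rem:mismatch}
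For $\iota=0$, the event $A_2$ is the strong mismatch condition of \cite{chs}. We always have $|f_t|\le R/\lambda$, and hence $\pi_t\ge e^{-2R/\lambda}/|\cA|$. At fixed $\lambda$, the weak condition of \cite{chs} therefore bounds $\Gamma_2$, and a bounded ratio $d^*/\mu$ bounds $\Gamma_\infty$. For $\iota=1/2$ these bounds are uniform in $\lambda$.

On $E$, the iterates of our example do not depend on $\iota$, so the failure is not one of exploration. With $\iota=0$, the strong coefficient of the example stays bounded when $m\ge(\varrho/\lambda)^4$ (Remark~\ref{rem:lazy}). At smaller widths it can grow once the policy favors the wrong arm, while the weak coefficient remains $1$.
\end{remark}

\subsection{Comparison With Prior Works}
Table~\ref{tab} lists the dependence on $\epsilon$. Two changes account for the better upper bounds. We treat the nonlinearity of the actor as a perturbation of the critic, so it does not accumulate over the iterations. We also approximate the whole class $\cF_R$ at once, which removes $K$ and $d$. Uniform approximation contributes only to the second term of $\mathcal E^2$. The dominant first term comes from neurons that cross a kink, and Theorem~\ref{thm:lower} shows that it is necessary.

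\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Paper & Objective & Mismatch & Upper bound & Lower bound & Involves $d,K$\\
\hline
\cite{chs} & Regularized & Weak & $\tilde O(\epsilon^{-4})$ & -- & Yes\\
\cite{chs} & Unregularized & $\Gamma_2$ & $\tilde O(\epsilon^{-8})$ & -- & Yes\\
This paper & Regularized & Weak & $O(\epsilon^{-2})$ & $\Omega(\epsilon^{-1})$ & No\\
This paper & Regularized & $\Gamma_\infty$ & $O(\epsilon^{-1})$ & $\Omega(\epsilon^{-1})$ & No\\
This paper & Unregularized & $\Gamma_2$ & $O(\epsilon^{-4})$ & $\Omega(\epsilon^{-4})$ & No\\
\hline
\end{tabular}
\caption{Actor width of Neural NAC. The temperature is fixed in the regularized rows. See Remark~\ref{rem:mismatch} for the mismatch coefficients of the lower-bound instances.}
\label{tab}
\end{table}

\section{Finite-Width Analysis of Neural NAC}

Dividing $r,\lambda,R$ by $\varrho$ and multiplying the step-sizes by $\varrho$ leaves the policies unchanged. We therefore take $\varrho=1$ whenever we analyze the bandit.

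\subsection{Exact Updates on the Bandit}
Call neuron $i\in[m]$ an \emph{anchor} of the arm $a$ if $\langle w_i,a\rangle>0$ and $c_i=\sgn h(a)$. Each pair $\{i,n+i\}$ with $\langle w_i,a\rangle>0$ contains exactly one anchor of $a$. On $E$, the number $n_a$ of anchors of $a$ is thus at least $m/8$.

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
(1) The three coordinates are independent, and each must have a $\mathrm{Bin}(n,1/2)$ count in $[n/4,3n/4]$. This has probability at least $1/2$, by inspection for $2\le n\le7$ and by Chebyshev's inequality for $n\ge8$. By Hoeffding's inequality, it fails with probability at most $2e^{-n/8}$.

(2) Any function $y$ on $\cA$ has the transportation map $v_j(w)=2\sgn(w_j)\,y(\sgn(w_j)e_j)$, of norm at most $2\sqrt3\|y\|_\infty$. Apply this to $h$ and to the constant function. It remains to note that $Q_\lambda^\pi=h+2+\gamma V_\lambda^\pi$ with $0\le V_\lambda^\pi\le(4+\lambda\log6)/(1-\gamma)$, and that there is only one state.

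(3) For each arm $a$, add $\frac{\sqrt m\,|h(a)|}{\lambda n_a}\,a$ to the weights of its anchors. No coordinate changes sign, so $f_\theta=h/\lambda$. Each coordinate moves by at most $10/(\lambda\sqrt m)$.
\end{proof}

Let $k_t(a)$ be the fraction of the $m$ neurons with $\langle\theta_i(t),a\rangle>0$.

\begin{lemma}[Form of the update]\label{lem:form}
Almost surely on $E$, the following holds for all $t$. No entry of $\theta(t)$ is zero, $k_t(a)\ge1/8$ for all $a$, and
\begin{equation}\label{eq:form}
u_t=\sum_{a\in\cA}\frac{g_t(a)}{k_t(a)}\nabla f_t(a),\qquad g_t=h-b_t,\qquad |b_t|\le\frac{7+8\Delta}9\le1,
\end{equation}
for a scalar $b_t$. Moreover, $\nabla^\top f_t(a)u_t=g_t(a)$, $L_t(u_t)=0$, $\|u_t\|_2^2\le66$ and $\|u_t\|_\star\le23$.
\end{lemma}

In coordinates, \eqref{eq:form} reads
\begin{equation}\label{eq:coord}
u_{t,ij}=\frac{c_i\,\varsigma}{\sqrt m}\cdot\frac{g_t(\varsigma e_j)}{k_t(\varsigma e_j)},\qquad \varsigma=\sgn\theta_{ij}(t).
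\end{equation}

\begin{proof}
Assume the claims for all earlier times. Each earlier update is determined by finitely many signs, by the formula for $b$ below. So $\theta_{ij}(t)-w_{ij}$ belongs to a finite deterministic set. Since $w_{ij}$ has a density, $\theta_{ij}(t)\ne0$ almost surely.

Since $|b_k|\le1\le|h(a)|$, we have $g_k(a)h(a)\ge0$ for $k<t$. By \eqref{eq:coord}, an anchor $i$ of $a$ satisfies $\langle u_{k,i},a\rangle\ge0$ as long as it is active at $a$. By \eqref{eq:unroll} it therefore stays active, and $k_t(a)\ge1/8$.

The six gradients $\nabla f_t(a)$ have disjoint supports, and $\|\nabla f_t(a)\|_2^2=k_t(a)$. Since $\nu_t$ has full support, $L_t(u)=0$ if and only if $\nabla^\top f_t(a)u=h(a)-b$ for all $a$ and some $b\in\bR$. For given $b$, the solution of least norm is $\sum_a\frac{h(a)-b}{k_t(a)}\nabla f_t(a)$. Its squared norm $\sum_a(h(a)-b)^2/k_t(a)$ is minimized at
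\[
b_t=\frac{\sum_ah(a)/k_t(a)}{\sum_a1/k_t(a)}.
\]
The weights $1/k_t(a)$ lie in $[1,8]$, so the three arms with $h\le-1$ carry at least $1/9$ of the total weight. Hence $b_t\le\frac89(1+\Delta)-\frac19$, and the lower bound on $b_t$ is symmetric. Comparison with $b=0$ bounds the least squared norm by $8\sum_ah(a)^2\le66$. Finally, any $u=\sum_a\alpha_a\nabla f_t(a)$ satisfies
\begin{equation}\label{eq:norms}
\|u\|_\star^2\le\sum_a\alpha_a^2\le8\|u\|_2^2.
\end{equation}
The least-norm solution thus has $\|u\|_\star\le23<R$. It is feasible, so it equals $u_t$.
\end{proof}

\begin{lemma}[The limit of SGD]\label{lem:sgd}
Compute the updates by $N$ averaged steps of projected SGD from zero, with an exact critic and step-size $\alpha_A\le1/2$. If $\alpha_AN\to\infty$, then on $E$ each $\theta(t)$ converges in probability to the exact iterate.
\end{lemma}

\begin{proof}
Suppose that the weights converge at time $t$. The exact weights have no zero entry, so with probability tending to one both runs have the same gradients $\nabla f_t(a)$. Let $u_t$ be the exact update, and let
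\[
U=\Big\{\sum_a\alpha_a\nabla f_t(a):\sum_a\alpha_a=0\Big\}.
\]
This space contains $u_t$ and every score $\psi=\nabla\log\pi_t(a)$. Also $\|\psi\|_2^2\le2$, and the regression target is $\psi^\top u_t$.

An unprojected step maps $v=u-u_t\in U$ to $v-\alpha_A\psi\psi^\top v\in U$. It decreases $\|v\|_2^2$ by at least $\alpha_A(\psi^\top v)^2$. All iterates therefore satisfy $\|u\|_2\le2\|u_t\|_2$, and $\|u\|_\star\le46$ by \eqref{eq:norms}, so the projection never acts. Summing the decreases and using convexity, the averaged iterate has expected loss at most $66/(\alpha_AN)$. The loss is a positive definite quadratic form in $v\in U$, and it depends continuously on the policy. Hence the averaged iterate converges to $u_t$ in probability, which completes the induction.
\end{proof}

The gaps are bounded and continuous in $\theta$, so Theorem~\ref{thm:lower} passes to this limit for each fixed $t$.

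\subsection{Predicted and Realized Logits}
If every step had its first-order effect, the logit of $a$ would be
\[
G_t(a)=\sum_{k<t}\omega_{k,t}\,g_k(a).
\]
By \eqref{eq:form}, $G_t-\tau_th$ is constant across arms, and $G_t(e_1)\ge0\ge G_t(e_3)$. Define
\[
S_j(\beta)=\sum_{i\in[n]}(\beta-|w_{ij}|)_+ .
\]
The next lemma is the core of the argument. It avoids tracking the oscillating neurons, and so it applies to all step-sizes, inside or outside the lazy regime.

\begin{lemma}[Lost progress]\label{lem:lost}
Almost surely on $E$, for all $t$ and $a$,
\begin{equation}\label{eq:odd}
f_t(a)-f_t(-a)=\tau_t\,(h(a)-h(-a)).
\end{equation}
Moreover,
\begin{equation}\label{eq:even}
f_t(e_1)\le G_t(e_1)-\frac{S_1\big(G_t(e_1)/\sqrt m\big)}{2\sqrt m},\qquad
f_t(e_3)\ge G_t(e_3)+\frac{S_3\big(|G_t(e_3)|/\sqrt m\big)}{2\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma(z)-\sigma(-z)=z$, the map $\theta\mapsto f_\theta(a)-f_\theta(-a)$ is linear. It vanishes at $\theta(0)$, and its value at $u_k$ is $(\nabla f_k(a)-\nabla f_k(-a))^\top u_k=h(a)-h(-a)$. With \eqref{eq:unroll}, this proves \eqref{eq:odd}.

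In particular $f_t(e_1)=f_t(-e_1)$. Using $\sigma(z)+\sigma(-z)=|z|$ and $\sum_ic_i|w_{i1}|=0$, we get
\begin{equation}\label{eq:realized}
f_t(e_1)=\frac1{2\sqrt m}\sum_{i=1}^mc_i\big(|\theta_{i1}(t)|-|w_{i1}|\big).
\end{equation}
Let $\ell_i=\sum_{k<t}\omega_{k,t}|u_{k,i1}|$. We have $g_k(e_1)=g_k(-e_1)\ge0$, so \eqref{eq:coord} gives $\sum_i|u_{k,i1}|=2\sqrt m\,g_k(e_1)$ and $|u_{k,i1}|\ge g_k(e_1)/\sqrt m$. Therefore
\begin{equation}\label{eq:predicted}
G_t(e_1)=\frac1{2\sqrt m}\sum_{i=1}^m\ell_i,\qquad \ell_i\ge\frac{G_t(e_1)}{\sqrt m}.
\end{equation}
The $i$-th summand of \eqref{eq:realized} is at most $|\theta_{i1}(t)-w_{i1}|\le\ell_i$. If $c_i=-1$, it is also at most $|w_{i1}|$. Subtracting \eqref{eq:realized} from \eqref{eq:predicted},
\[
G_t(e_1)-f_t(e_1)\ge\frac1{2\sqrt m}\sum_{i:\,c_i=-1}(\ell_i-|w_{i1}|)_+ .
\]
Each pair $\{i,n+i\}$ contains one neuron with negative output weight, which gives the first inequality in \eqref{eq:even}. For the second, apply the same argument to the third coordinate with $(c,f,g,G)$ replaced by $(-c,-f,-g,-G)$.
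\end{proof}

Let $X_t=f_t(e_1)-f_t(e_2)$. Tabular NPG would give $X_t=\Delta\tau_t$.

\begin{lemma}[Error in the decisive logit]\label{lem:logit}
Let $p_0=2^{-12}$. For every $t$, with probability at least $p_0$, the event $E$ holds and
\[
X_t\le\Delta\tau_t-\frac{\tau_t}{48}\min\Big\{\frac{\tau_t}{\sqrt m},1\Big\}\one\{\tau_t\ge1\}.
\]
\end{lemma}

\begin{proof}
Put $Y_t=f_t(-e_2)-f_t(e_3)$ and $\beta=\tau_t/\sqrt m$. By \eqref{eq:odd}, $f_t(e_2)-f_t(-e_2)=2\tau_t$. Also $G_t(e_1)+|G_t(e_3)|=2(1+\Delta)\tau_t$, so one of these two terms is at least $\tau_t$. Then \eqref{eq:even} yields, on $E$,
\begin{equation}\label{eq:sum}
X_t+Y_t\le2\Delta\tau_t-\frac{\min\{S_1(\beta),S_3(\beta)\}}{2\sqrt m}.
\end{equation}

\textbf{1. Size of the loss.} Suppose $\tau_t\ge1$. For a standard Gaussian $z$, the function $y\mapsto\bP(|z|\le y)$ is concave and exceeds $2/3$ at $y=1$. Hence
\[
\bE S_j(\beta)=n\int_0^\beta\bP(|z|\le y)\,dy\ge\frac m6\,\beta\min\{\beta,1\}\ge\frac\beta3,
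\]
where the last step uses $m\ge4$. It follows that $\mathrm{Var}\,S_j\le\beta\,\bE S_j\le3(\bE S_j)^2$. The Paley--Zygmund inequality gives $\bP(S_j\ge\bE S_j/2)\ge1/16$.

Let $E'$ be the intersection of $E$ with these events for $j=1,3$. The event $E$ depends only on the signs of the $w_{ij}$, and $S_j$ only on the magnitudes in coordinate $j$. So $\bP(E')\ge2^{-11}$. On $E'$, the term subtracted in \eqref{eq:sum} is at least $\tau_t\min\{\beta,1\}/24$. If $\tau_t<1$, take $E'=E$ instead. In both cases, at least one of $X_t$ and $Y_t$ satisfies the claimed inequality on $E'$.

\textbf{2. Symmetry.} Let $J(a_1,a_2,a_3)=(a_3,-a_2,a_1)$. This is a symmetric orthogonal map with $h(Ja)=-h(a)$. The transformation $(c_i,w_i)\mapsto(-c_i,Jw_i)$ preserves the law of the initialization and the event $E'$. The network with weights $(-c_i,J\theta_i)$ computes $a\mapsto-f_\theta(Ja)$. The map $(u_i)\mapsto(Ju_i)$ is then a norm-preserving bijection between the zero-loss solutions for the two networks. By induction, the transformed run has weights $J\theta_i(t)$, and its value of $X_t$ is the original $Y_t$.

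Thus $X_t$ and $Y_t$ have the same law on $E'$, and $X_t$ satisfies the inequality with probability at least $\bP(E')/2$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
Since $f_t(e_1)=f_t(-e_1)$, the optimal arms have total probability at most $2e^{X_t}/(1+2e^{X_t})$. Therefore
\begin{equation}\label{eq:gap0}
\Gap_0(\pi_t)\ge\frac{\Delta}{1+2e^{X_t}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The zero loss is part of Lemma~\ref{lem:form}. By \eqref{eq:form} and \eqref{eq:coord},
\[
c_iu_{t,i2}\ge\frac{2-8\Delta}{9\sqrt m}>0\qquad\text{for all }i,t.
\]
Since $\tau_t=\sum_{k<t}\eta_k\to\infty$, from some finite iteration on we have $\sgn\theta_{i2}(t)=c_i$ for every $i$. From then on, the increments of $f_t(e_2)$ are exactly $\eta_tg_t(e_2)$. Hence $f_t(e_2)=G_t(e_2)+O(1)$, where $O(1)$ may depend on the run but not on $t$.

On the other hand, $S_1(\beta)\ge n\beta-O(1)$, so \eqref{eq:even} gives $f_t(e_1)\le\frac34G_t(e_1)+O(1)$. By \eqref{eq:form}, $g_t(e_1)\ge2/9$. Since $G_t(e_1)-G_t(e_2)=\Delta\tau_t$,
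\[
X_t\le\Delta\tau_t-\tfrac14G_t(e_1)+O(1)\le\big(\tfrac1{20}-\tfrac1{18}\big)\tau_t+O(1)\to-\infty.
\]
Both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t$. The gaps are nonnegative, so it suffices to bound them on the event of Lemma~\ref{lem:logit}.

(1) If $\tau_t\le1/\Delta$, then $X_t\le1$. Otherwise $\tau_t\ge1$, and the hypotheses give $\min\{\tau_t/\sqrt m,1\}\ge48\Delta$, so $X_t\le0$. In both cases \eqref{eq:gap0} gives $\Gap_0(\pi_t)\ge\Delta/7$.

(2) Here $\Delta=\lambda$, so $\pi^*(e_1)=e\,\pi^*(e_2)$ and $\pi^*(e_1)\ge1/6$. Let
\[
y=\frac1{192}\min\Big\{\frac1{\lambda^2\sqrt m},1\Big\}.
\]
If $\lambda\tau_t\le1/2$, then $X_t\le1/2\le1-y$. Otherwise $2\le1/(2\lambda)\le\tau_t\le1/\lambda$, and Lemma~\ref{lem:logit} again gives $X_t\le1-y$.

The linear form $\pi\mapsto\pi(e_1)-e^{1-y}\pi(e_2)$ is therefore nonpositive at $\pi_t$. At $\pi^*$ it equals $(1-e^{-y})\pi^*(e_1)\ge y/12$. Hence $\|\pi_t-\pi^*\|_1\ge y/(12e)$. In a bandit $\Gap_\lambda(\pi)=\lambda\KL(\pi\|\pi^*)$, so Pinsker's inequality gives $\Gap_\lambda(\pi_t)\ge c\lambda y^2$.

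(3) Let $\Delta_1=\frac1{48}\min\{1/(\lambda\sqrt m),1\}$. If $\Delta_1\le12\lambda$, the claim follows from (2). Otherwise take $\Delta=\Delta_1$. Since $\eta_0=1/\lambda$, we have $\tau_t=1/\lambda$ for all $t\ge1$, so $X_t\le0$; also $X_0=0$. By \eqref{eq:gap0}, $\Gap_\lambda(\pi_t)\ge\Delta_1/3-\lambda\log6\ge\Delta_1/6$.
\end{proof}

\subsection{Analysis of the Network Near Initialization}
For $\kappa>0$ and $x\ne0$, let
\[
N_\kappa(x)=\frac1n\sum_{i\in[n]}\one\{|\langle w_i,x\rangle|\le\kappa\|x\|_2\},
\]
and let $N_\kappa(0)=0$. The Gaussian density is less than $1/2$, so $\bE N_\kappa(x)\le\kappa$.

\begin{lemma}[Linearization]\label{lem:lin}
Suppose $\|\theta_i-w_i\|_2\le\kappa$ and $\|\theta_i'-w_i\|_2\le\kappa$ for all $i$. Then, for $\|x\|_2\le1$ and all $u$,
\begin{align*}
|(\nabla f_\theta(x)-\nabla f_0(x))^\top u|&\le\|u\|_\star N_\kappa(x),\\
|f_{\theta'}(x)-f_\theta(x)-\nabla^\top f_0(x)(\theta'-\theta)|&\le\|\theta'-\theta\|_\star N_\kappa(x).
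\end{align*}
\end{lemma}

\begin{proof}
A neuron with $|\langle w_i,x\rangle|>\kappa\|x\|_2$ has the same activation at $w_i$, $\theta_i$ and $\theta_i'$, and contributes zero. The slopes of $\sigma$ lie in $[0,1]$. So each of the other $mN_\kappa(x)$ neurons contributes at most $\|u\|_\star/m$ to the first expression and $\|\theta'-\theta\|_\star/m$ to the second.
\end{proof}

\begin{remark}[The bandit in the lazy regime]\label{rem:lazy}
Suppose $\tau_t\le\bar\tau$, and take $\kappa=23\bar\tau/\sqrt m$. On $E$, Lemmas~\ref{lem:form} and~\ref{lem:lin} give $|f_t(a)-G_t(a)|\le46\bar\tau N_\kappa(a)$. This bound does not depend on $t$, and its mean is at most $C\bar\tau^2/\sqrt m$. A wide network thus follows $\mathrm{softmax}(\tau_th)$ at first.

Now let $\bar\tau=1/\lambda$ and $m\ge\lambda^{-4}$. We have $\pi^*\le6\,\mathrm{softmax}(\tau h)$ for all $\tau\in[0,1/\lambda]$. By Markov's inequality, $\sup_t\|\pi^*/\pi_t\|_\infty\le C$ on $E$, outside an event of probability $p_0/2$. In this regime, Theorem~\ref{thm:lower}(2) therefore holds on $A_\infty$ with $\Gamma_\infty=C$, even for $\iota=0$.
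\end{remark}

\subsection{Analysis of the Function Approximation Error Under Distributional Shift}
Both $Q_\lambda^{\pi_t}$ and $\nu_t$ depend on the initialization, a difficulty pointed out in \cite[Section 5.4]{chs}. We handle the first by duality. For the second, we use that the initialization influences the state only through the actions.

Let $\nu_{\rm ref}$ be the state-action visitation distribution of the uniform policy. Under any rule for choosing actions, the law of $(s_k,a_k)$ has density at most $|\cA|^{k+1}$ with respect to its law under the uniform policy. By joint convexity of $\KL$, every $\nu_t$ belongs to the deterministic set
\[
\mathcal D=\{\nu:\KL(\nu\|\nu_{\rm ref})\le I\},\qquad I=\frac{\log|\cA|}{1-\gamma}.
\]
The Donsker--Varadhan inequality gives $\bE_\nu\varphi\le I+\log\bE_{\nu_{\rm ref}}e^\varphi$ for $\nu\in\mathcal D$. With Jensen's inequality, it shows that for a bounded random function $\varphi$,
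\begin{equation}\label{eq:dv}
\sup_x\bE e^{\varphi(x)}\le2\quad\Longrightarrow\quad\bE\sup_{\nu\in\mathcal D}\bE_\nu\varphi\le I+\log2\le2I.
\end{equation}

\begin{proposition}[Dimension-free uniform approximation]\label{prop:approx}
\[
\bE\sup_{\nu\in\mathcal D}\|N_\kappa\|_\nu^2\le2\kappa^2+\frac{8I}m,\qquad
\bE\sup_{\nu\in\mathcal D}\ \sup_{g\in\cF_R}\ \min_{\|u\|_\star\le R}\|g-\nabla^\top f_0\,u\|_\nu^2\le\frac{CR^2I}m.
\]
\end{proposition}

\begin{proof}
Let $\varphi=n(N_\kappa-\bE N_\kappa)_+^2$. Hoeffding's inequality gives $\bP(\varphi(x)>y)\le e^{-2y}$, so $\bE e^{\varphi(x)}\le2$. The first claim follows from \eqref{eq:dv} and $N_\kappa^2\le2\kappa^2+2\varphi/n$.

For the second claim, consider the signed measures $\chi=\phi\,\nu$ with $\nu\in\mathcal D$ and $\|\phi\|_\nu\le1$. Their densities lie in the separable space $L^1(\nu_{\rm ref})$, so the suprema below may be taken over a countable set. Put
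\[
T_\chi(w)=\int x\,\one\{\langle w,x\rangle>0\}\,\chi(dx),\qquad\text{so that }\|T_\chi(w)\|_2\le1.
\]
For $g\in\cF_R$, the definitions give
\[
\int g\,d\chi\le R\,\bE_w\|T_\chi(w)\|_2,\qquad
\max_{\|u\|_\star\le R}\int\nabla^\top f_0\,u\,d\chi=\frac Rn\sum_{i\in[n]}\|T_\chi(w_i)\|_2.
\]
In a Hilbert space, the distance from $g$ to a compact convex set $\mathcal K$ equals $\sup_{\|\phi\|\le1}(\langle\phi,g\rangle-\max_{y\in\mathcal K}\langle\phi,y\rangle)$. Every distance in the claim is therefore at most $RZ$, where
\[
Z=\sup_\chi\Big(\bE_w\|T_\chi(w)\|_2-\frac1n\sum_{i\in[n]}\|T_\chi(w_i)\|_2\Big)\ge0.
\]

We use the vector contraction inequality \cite{maurer}. It states that $\bE\sup_y\sum_i\epsilon_iF(y_i)\le\sqrt2\,\bE\sup_y\sum_i\langle\xi_i,y_i\rangle$. Here $F:\bR^d\to\bR$ is $1$-Lipschitz, $y$ ranges over a countable subset of $(\bR^d)^n$, and the $\epsilon_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^d$ are independent and uniform. Together with symmetrization and Cauchy--Schwarz, it yields
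\[
\bE Z\le\frac{2\sqrt2}n\,\bE\sup_{\nu\in\mathcal D}\|W\|_\nu,\qquad
W(x)=\sum_{i\in[n]}\langle\xi_i,x\rangle\one\{\langle w_i,x\rangle>0\}.
\]
Each $W(x)$ is sub-Gaussian with variance proxy $n$, so $\bE e^{W(x)^2/(4n)}\le\sqrt2$. By \eqref{eq:dv}, $\bE\sup_\nu\|W\|_\nu^2\le8nI$, and hence $(\bE Z)^2\le64I/n$. Changing one $w_i$ changes $Z$ by at most $1/n$, so $\mathrm{Var}\,Z\le1/n$ by the Efron--Stein inequality. Since $I\ge\log2$, we obtain $\bE Z^2\le CI/m$.
\end{proof}

\subsection{Lyapunov Drift Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\kappa=R/(\lambda\sqrt m)$. By \eqref{eq:update} and \eqref{eq:unroll},
\[
\|\theta(t)-\theta(0)\|_\star\le R/\lambda,\qquad \|\theta(t+1)-\theta(t)\|_\star\le2\eta_tR.
\]

\textbf{1. An effective critic.} Define
\[
\widetilde Q_t=\frac{f_{t+1}-f_t}{\eta_t}+\lambda f_t.
\]
Then $f_{t+1}=(1-\lambda\eta_t)f_t+\eta_t\widetilde Q_t$, which is the tabular update with critic $\widetilde Q_t$. The second inequality of Lemma~\ref{lem:lin}, applied to both terms, gives $|\widetilde Q_t-\nabla^\top f_0\,u_t|\le3RN_\kappa$. The first then gives $|\widetilde Q_t-\nabla^\top f_t\,u_t|\le4RN_\kappa$.

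Write $(\mathsf C_ty)(s,a)=y(s,a)-\sum_{a'}\pi_t(a'|s)y(s,a')$. Since $\iota\le1/2$, we have $\|\mathsf C_ty\|_{\nu_t}^2\le6\|y\|_{\nu_t}^2$. Moreover,
\[
L_t(u)=\|\mathsf C_t(\nabla^\top f_t\,u-Q_\lambda^{\pi_t}+B_t)\|_{\nu_t}^2.
\]
For $\zeta_t=\mathsf C_t(Q_\lambda^{\pi_t}-\widetilde Q_t)$, it follows that
\begin{align*}
\|\zeta_t\|_{\nu_t}^2&\le2L_t(u_t)+192R^2\|N_\kappa\|_{\nu_t}^2,\\
\min_{\|u\|_\star\le R}L_t(u)&\le12\min_{\|u\|_\star\le R}\|Q_\lambda^{\pi_t}-B_t-\nabla^\top f_0\,u\|_{\nu_t}^2+12R^2\|N_\kappa\|_{\nu_t}^2.
\end{align*}
Proposition~\ref{prop:approx} and Assumptions~\ref{as:real} and~\ref{as:inner} now give
\begin{equation}\label{eq:zeta}
\bE\|\zeta_t\|_{\nu_t}^2\le C\,\mathcal E^2.
\end{equation}

\textbf{2. Drift.} At each state, $f_t$ and $\log\pi_t$ differ by a constant. Hence
\begin{multline*}
\langle\pi^*-\pi_t,\widetilde Q_t\rangle+\lambda\cH(\pi^*)-\lambda\cH(\pi_t)\\
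=\frac{\KL(\pi^*\|\pi_t)-\KL(\pi^*\|\pi_{t+1})+\KL(\pi_t\|\pi_{t+1})}{\eta_t}-\lambda\KL(\pi^*\|\pi_t).
\end{multline*}
Since $|f_{t+1}-f_t|\le2\eta_tR$, Hoeffding's lemma gives $\KL(\pi_t\|\pi_{t+1})\le2\eta_t^2R^2$. Let $\Psi_t=\bE_{d^*}\KL(\pi^*\|\pi_t)$, so that $\Psi_0\le\log|\cA|$. By \eqref{eq:pdl},
\begin{equation}\label{eq:drift}
\Gap_\lambda(\pi_t)\le\Big(\frac1{\eta_t}-\lambda\Big)\Psi_t-\frac{\Psi_{t+1}}{\eta_t}+2\eta_tR^2+\bE_{d^*}\langle\pi^*-\pi_t,\zeta_t\rangle.
\end{equation}

\textbf{3. Summation.} We have $\langle\pi_t,\zeta_t\rangle=0$. On $A_2$, the last term of \eqref{eq:drift} is therefore at most $\Gamma_2\|\zeta_t\|_{\nu_t}$. Under the step-size condition of (1), the terms involving $\Psi$ sum over $t<T$ to at most $\Psi_0/\eta_0$. Multiplying by $\one_{A_2}$, taking expectations and using \eqref{eq:zeta} proves (1).

For (2), recall that $\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le\KL(p\|q)$. Factor $p_a-q_a$ as a difference of squares and apply Young's inequality to get
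\[
\langle\pi^*-\pi_t,\zeta_t\rangle\le\frac\lambda2\KL(\pi^*\|\pi_t)+\frac1\lambda\langle\pi^*+\pi_t,\zeta_t^2\rangle.
\]
On $A_\infty$ we have $d^*\otimes\pi^*\le\Gamma_\infty\nu_t$. This implies $d^*\le\Gamma_\infty d_\mu^{\pi_t}$, and hence $d^*\otimes\pi_t\le2\Gamma_\infty\nu_t$. The last term of \eqref{eq:drift} is thus at most
\[
\frac\lambda2\Psi_t+\frac{3\Gamma_\infty}{\lambda}\|\zeta_t\|_{\nu_t}^2.
\]
Under the step-size condition of (2), the terms involving $\Psi$ again sum to at most $\Psi_0/\eta_0$, and \eqref{eq:zeta} completes the proof.
\end{proof}

\section{Conclusion}
We determined the actor width of Neural NAC in terms of the accuracy, the temperature and the clipping radius. Reusing one initialization for all Q-functions has only a lower-order cost. The leading cost is that a ReLU actor does not carry out the logit change that its regression predicts, and decay toward the initialization does not correct the difference.

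Our lower bounds concern this algorithm with an accurate inner loop; they say nothing about deliberately inexact updates or other algorithms. The exponents are also tied to the standard initialization scale. Enlarging the initial weights reduces the first term of $\mathcal E^2$, whereas Theorem~\ref{thm:fail} holds at every scale. For fixed $\lambda$ under a mean-square mismatch condition alone, the width lies between $\epsilon^{-1}$ and $\epsilon^{-2}$, and we leave its exact order open.

\begin{thebibliography}{99}\small
\bibitem{kakade} S. Kakade, ``A natural policy gradient,'' \emph{NeurIPS}, 2001.
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{JMLR}, 2021.
\bibitem{chs} S. \c{C}ayc{\i}, N. He and R. Srikant, ``Finite-time analysis of entropy-regularized neural natural actor-critic algorithm,'' arXiv:2206.00833, 2022.
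\bibitem{wang} L. Wang, Q. Cai, Z. Yang and Z. Wang, ``Neural policy gradient methods: Global optimality and rates of convergence,'' arXiv:1909.01150, 2019.
\bibitem{liu} B. Liu, Q. Cai, Z. Yang and Z. Wang, ``Neural proximal/trust region policy optimization attains globally optimal policy,'' \emph{NeurIPS}, 2019.
\bibitem{gaur} M. Gaur, A. Bedi, D. Wang and V. Aggarwal, ``Closing the gap: Achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization,'' \emph{ICML}, 2024.
\bibitem{ganesh} S. Ganesh, J. Chen, W. Mondal and V. Aggarwal, ``Order-optimal global convergence for actor-critic with general policy and neural critic parametrization,'' \emph{UAI}, 2025.
\bibitem{li} G. Li, Y. Wei, Y. Chi and Y. Chen, ``Softmax policy gradient methods can take exponential time to converge,'' \emph{Mathematical Programming}, 2023.
\bibitem{mei} J. Mei, B. Dai, C. Xiao, C. Szepesv\'ari and D. Schuurmans, ``Understanding the effect of stochasticity in policy optimization,'' arXiv:2110.15572, 2021.
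\bibitem{explore} ``Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization,'' arXiv:2612.38297, 2026.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach, ``On lazy training in differentiable programming,'' \emph{NeurIPS}, 2019.
\bibitem{boix} E. Boix-Adser\`a and E. Littwin, ``Tight conditions for when the NTK approximation is valid,'' \emph{TMLR}, 2023.
\bibitem{zhang} G. Zhang, J. Martens and R. Grosse, ``Fast convergence of natural gradient descent for over-parameterized neural networks,'' \emph{NeurIPS}, 2019.
\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Foundations of Computational Mathematics}, 2020.
\bibitem{asl} A. Asl and M. Overton, ``Analysis of limited-memory BFGS on a class of nonsmooth convex functions,'' \emph{IMA Journal of Numerical Analysis}, 2021.
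\bibitem{boursier} E. Boursier, L. Pillaud-Vivien and N. Flammarion, ``Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs,'' \emph{NeurIPS}, 2022.
\bibitem{bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{JMLR}, 2017.
\bibitem{clw} H. Chen, J. Long and L. Wu, ``A duality framework for analyzing random feature and two-layer neural networks,'' arXiv:2305.05642, 2023.
\bibitem{russo} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' \emph{AISTATS}, 2016.
\bibitem{tiapkin} D. Tiapkin et al., ``Fast rates for maximum entropy exploration,'' \emph{ICML}, 2023.
\bibitem{zhao} H. Zhao, C. Ye, Q. Gu and T. Zhang, ``Sharp analysis for KL-regularized contextual bandits and RLHF,'' arXiv preprint, 2024.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' \emph{ALT}, 2016.
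\end{thebibliography}

\end{document}
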